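# One Gap Inequality for Zeroth-Order Stochastic Nonconvex Nonsmooth Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the convergence theorems of Chen, Yu and Huang (2025) for zeroth-order proximal gradient descent and generalized conditional gradient. The original analysis treats four combinations of algorithm and gradient estimator in turn, and imports lemmas on proximal maps, smoothing and concentration of measure. We derive all four results from one deterministic inequality for a regularized Frank–Wolfe gap. We also prove the required estimator bounds directly, replacing concentration of measure by an integral along half of a great circle. The proof uses only textbook analysis and gives smaller constants.

## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^d}\ \phi(x):=F(x)+h(x),\qquad F(x)=\mathbb E_{\xi\sim\mathcal P}[f_\xi(x)],\tag{1}$$
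where $h$ is convex, and each $f_\xi$ is merely Lipschitz and is accessed through its values.

Building on the constrained case of Liu et al. (2024), Chen et al. (2025) define two targets for (1): the proximal Goldstein stationary point (PGSP) and the conditional gradient Goldstein stationary point (CGGSP). Their main result, Theorems 2–5 there, is that zeroth-order proximal gradient descent (0-PGD) and zeroth-order generalized conditional gradient (0-GCG) reach these targets at the costs in Table 1. Later works lower the number of function evaluations with different algorithms, but do not give these theorems (see Appendix A).

We reprove the whole table with two simplifications.

- **One gap for all four cases.** The original analysis of 0-PGD bounds the gradient mapping at the *estimated* gradient, and then transfers the bound to the exact gradient. This takes two lemmas on proximal maps, a different descent argument for each estimator, and a second pass through the estimation error. We work with the exact gradient from the start: each algorithm maximizes a concave function whose linear term is perturbed by the error. The resulting inequality (Lemma 3) needs none of those steps and covers 0-GCG as well.
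- **Only second moments on the sphere.** The original analysis takes the variance bound from a spherical concentration inequality, and the smoothness bound from a volume estimate for shifted balls. We obtain both from the identity $\mathbb E\langle a,w\rangle^2=\|a\|^2/n$ for a uniform unit vector $w\in\mathbb R^n$ (Lemma 1).

Three details of the original statements need correction: the definition of the smoothed function, one misprinted rate, and a linear subproblem that can have no solution. We indicate each where it arises, and Appendix E shows that the corrections are necessary. None changes a complexity bound.

**Table 1:** The results proved in this work.

| Algorithm | Estimation | Criterion | Function evaluations | Chen et al. (2025) | Here |
|---|---|---|---|---|---|
| 0-PGD | Minibatch | PGSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ | Theorem 2 | Theorem 1 |
| 0-PGD | Variance reduction | PGSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | Theorem 3 | Theorem 1 |
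| 0-GCG | Minibatch | CGGSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ | Theorem 4 | Theorem 2 |
| 0-GCG | Variance reduction | CGGSP | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ | Theorem 5 | Theorem 2 |

### 1.1 Paper Organization

Section 2 fixes the setting and the estimators. Section 3 recalls the stationarity notions and states the gap inequality. Sections 4 and 5 give the results for 0-PGD and 0-GCG, and Section 6 concludes. Appendix A discusses related work, Appendices B–D contain the complete proof, and Appendix E explains the corrections.

## 2 Preliminaries

### 2.1 Problem Formulation

We use the assumptions of Chen et al. (2025). The third is needed only for 0-GCG.

**Assumption 1.** Each $f_\xi$ is $L_\xi$-Lipschitz, with $\mathbb E L_\xi^2\le G^2$. In particular, $F$ is $G$-Lipschitz.

**Assumption 2.** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

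**Assumption 3.** For some $x^{(h)}\in\operatorname{dom}h$ and $R>0$, we have $h(x)>h(x^{(h)})+G\|x-x^{(h)}\|$ outside the ball $\mathcal B=\{x:\|x-x^{(h)}\|\le R\}$.

Fix a radius $\delta>0$ and a possibly random initial point $x_0$. Write
$$D=\phi(x_0)-\inf\phi+2\delta G,\qquad \Delta=\mathbb E D\ge 2\delta G.$$
We assume $\Delta<\infty$, since the bounds are vacuous otherwise.

### 2.2 Facts from Nonsmooth Analysis

Let $\partial F$ be the Clarke subdifferential. The Goldstein (1977) subdifferential is
$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial F(z).$$
The set $\partial F(z)$ contains $\nabla F(z)$ whenever that gradient exists, its elements have norm at most $G$, and $\partial F$ has closed graph (Clarke, 1990, Sections 2.1–2.2). Hence $\partial_\delta F(x)$ is compact and convex. We also use that a Lipschitz function is differentiable almost everywhere (Rademacher's theorem) and satisfies the divergence theorem on a ball.

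### 2.3 Zeroth-Order Gradient Estimation

Let $v$ be uniform in the unit ball, and let $u$ be uniform on the unit sphere and independent of $\xi$. Define
$$F_\delta(x)=\mathbb E F(x+\delta v),\qquad \hat g(x;u,\xi)=\frac d{2\delta}\big[f_\xi(x+\delta u)-f_\xi(x-\delta u)\big]u.$$
The average defining $F_\delta$ must be over the ball (Appendix E.1).

**Lemma 1.** *Under Assumption 1, the following hold for all $x,x'\in\mathbb R^d$.*

1. *$|F_\delta(x)-F(x)|\le\delta G$, and $F_\delta$ is differentiable with $\nabla F_\delta(x)=\mathbb E\hat g(x;u,\xi)\in\partial_\delta F(x)$. In particular, $\|\nabla F_\delta(x)\|\le G$.*
2. *$\mathbb E\|\hat g(x;u,\xi)-\hat g(x';u,\xi)\|^2\le(dG/\delta)^2\|x-x'\|^2$, and $\nabla F_\delta$ is $(G\sqrt d/\delta)$-Lipschitz.*
3. *$\mathbb E\|\hat g(x;u,\xi)\|^2\le5dG^2$.*

**Remark:** Chen et al. (2025) write the smoothness constant as $cG\sqrt d/\delta$ with an unspecified absolute constant $c$. Item 2 allows every $c\ge1$, and $F(x)=|x|$ on $\mathbb R$ excludes $c<1$. We keep a constant $c\ge1$ below in order to match their stepsizes.

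Fix a batchsize $B$ and a period $q$. At iteration $t$, draw i.i.d. pairs $(u_i,\xi_i)$ independently of the past, and set
$$g_t=\begin{cases}\dfrac1B\displaystyle\sum_{i=1}^B\hat g(x_t;u_i,\xi_i),& q\mid t,\\[3mm] g_{t-1}+\dfrac1q\displaystyle\sum_{i=1}^q\big[\hat g(x_t;u_i,\xi_i)-\hat g(x_{t-1};u_i,\xi_i)\big],&\text{otherwise.}\end{cases}\tag{2}$$
This is the variance-reduced **Option G2** of Chen et al. (2025), with their $B_0=B$ and $B_1=q$. Their minibatch **Option G1** is the case $q=1$. Put
$$e_t=g_t-\nabla F_\delta(x_t),\qquad L=\frac{G\sqrt d}\delta,\qquad \sigma=G\sqrt{\frac{5d}B},\qquad \Lambda=\begin{cases}0,&q=1,\\ dG/\delta,&q>1.\end{cases}$$
All sums over $t$ below run from $0$ to $T-1$.

**Lemma 2.** *Under Assumption 1, each $e_t$ is square integrable, and*
$$\mathbb E\sum_t\|e_t\|^2\le T\sigma^2+\mathbb E\sum_t\Lambda^2\|x_{t+1}-x_t\|^2.\tag{3}$$

## 3 A Common Gap for Generalized Goldstein Stationary Points

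### 3.1 The Two Stationarity Notions

Let $\operatorname{prox}_{\gamma h}(x)=\arg\min_y[h(y)+\frac1{2\gamma}\|y-x\|^2]$. The proximal gradient mapping and the Frank–Wolfe gap are
$$\mathcal G_{\gamma h}(x,g)=\frac{x-\operatorname{prox}_{\gamma h}(x-\gamma g)}\gamma,\qquad \mathcal W_h(x,g)=\sup_y\big[h(x)-h(y)+\langle g,x-y\rangle\big].$$

**Definition 1** (Chen et al., 2025). A point $x$ is a **$(\gamma,\delta,\epsilon)$-PGSP** if $\min_{g\in\partial_\delta F(x)}\|\mathcal G_{\gamma h}(x,g)\|\le\epsilon$. It is a **$(\delta,\epsilon)$-CGGSP** if $\min_{g\in\partial_\delta F(x)}\mathcal W_h(x,g)\le\epsilon$.

For a random output, these bounds are meant in expectation, as in the original theorems. By Lemma 1, it suffices to prove them at $g=\nabla F_\delta(x)$.

### 3.2 The Gap Inequality

Both algorithms are instances of the update
$$y_t\in\arg\min_y\Big[h(y)+\langle\tilde g_t,y\rangle+\frac\mu2\|y-x_t\|^2\Big],\qquad x_{t+1}=x_t+\alpha(y_t-x_t),\tag{4}$$
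where $\mu\ge0$, $0<\alpha\le1$, and minimizers are selected measurably. The output is $x_\tau$, with $\tau$ independent and uniform on $\{0,\dots,T-1\}$. The vector $\tilde g_t$ is either $g_t$ or its projection onto $\{g:\|g\|\le G\}$. That ball contains $\nabla F_\delta(x_t)$, so in both cases
$$\|\tilde g_t-\nabla F_\delta(x_t)\|\le\|e_t\|.\tag{5}$$

We measure progress with the exact gradient, through the concave function
$$Q_t(y)=h(x_t)-h(y)+\langle\nabla F_\delta(x_t),x_t-y\rangle-\frac\mu2\|y-x_t\|^2.$$

**Lemma 3** (Gap inequality). *Under Assumptions 1–2, every run of (4) satisfies, for all $z_0,\dots,z_{T-1}\in\operatorname{dom}h$,*
$$\sum_tQ_t(z_t)\le\frac D\alpha+\sum_t\Big[\frac{\alpha L-\mu}2\|y_t-x_t\|^2+\|e_t\|\,\|z_t-y_t\|-\frac\mu2\|z_t-y_t\|^2\Big].\tag{6}$$

**Remark:** We will take $z_t$ to maximize $Q_t$. For $\mu=1/\gamma$, the maximum controls the exact gradient mapping, and the negative squares in (6) absorb both distances. For $\mu=0$, the maximum is the Frank–Wolfe gap, and both distances will be at most $2R$.

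## 4 Zeroth-Order Proximal Gradient Descent (0-PGD)

**Algorithm 1 (0-PGD).** Compute $g_t$ by (2) and set $x_{t+1}=\operatorname{prox}_{\gamma h}(x_t-\gamma g_t)$. This is (4) with $\mu=1/\gamma$, $\alpha=1$ and $\tilde g_t=g_t$.

**Theorem 1** (Convergence of 0-PGD). *Under Assumptions 1–2, for all positive integers $T,B,q$ and every $0<\gamma\le1/(L+\Lambda)$,*
$$\mathbb E\big\|\mathcal G_{\gamma h}(x_\tau,\nabla F_\delta(x_\tau))\big\|^2\le\frac{2\Delta}{\gamma T}+\frac{5dG^2}B.\tag{7}$$
*Hence $T=\lceil4\Delta/(\gamma\epsilon^2)\rceil$ and $B=\lceil10dG^2/\epsilon^2\rceil$ give a $(\gamma,\delta,\epsilon)$-PGSP. For $\epsilon\le G$, the costs are as follows.*

- *Option G1 with $\gamma=\frac\delta{cG\sqrt d}$ uses $\mathcal O(\Delta Gd^{1/2}\delta^{-1}\epsilon^{-2})$ proximal updates and $\mathcal O(\Delta G^3d^{3/2}\delta^{-1}\epsilon^{-4})$ function evaluations.*
- *Option G2 with $\gamma=\frac\delta{2G(d+c\sqrt d)}$ and $q=\lceil\sqrt B\rceil$ uses $\mathcal O(\Delta Gd\delta^{-1}\epsilon^{-2})$ proximal updates and $\mathcal O(\Delta G^2d^{3/2}\delta^{-1}\epsilon^{-3})$ function evaluations.*

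**Comparison with Existing Results:** These are the stepsizes of Chen et al. (2025). By Jensen's inequality, (7) bounds $\mathbb E\|\mathcal G_{\gamma h}(x_\tau,\nabla F_\delta(x_\tau))\|$ by
$$\sqrt{\frac{2cG\sqrt d\,\Delta}{T\delta}}+\frac{\sqrt5\,G\sqrt d}{\sqrt B}\quad\text{(G1)},\qquad \sqrt{\frac{4G(d+c\sqrt d)\Delta}{T\delta}}+\frac{\sqrt5\,G\sqrt d}{\sqrt B}\quad\text{(G2, any }q).$$
The first is their Theorem 2, with $\sqrt5$ in place of $16$. The second gives the rate derived in their proof of Theorem 3, with $4$ and $\sqrt5$ in place of $40$ and $21$. The display in the statement of that theorem is a misprint (Appendix E.2).

## 5 Zeroth-Order Generalized Conditional Gradient (0-GCG)

The linear minimization oracle (LMO) is $\mathcal L_h(g)=\arg\min_y[h(y)+\langle g,y\rangle]$. Under Assumptions 2–3,
$$\|g\|\le G\quad\Longrightarrow\quad\emptyset\ne\mathcal L_h(g)\subset\mathcal B.\tag{8}$$
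Indeed, every point outside $\mathcal B$ has a strictly larger value than $x^{(h)}$, and a closed function attains its minimum on $\mathcal B$.

**Algorithm 2 (0-GCG).** Start from $x_0\in\mathcal B$ with a stepsize $0<\gamma\le1$. Compute $g_t$ by (2), take $y_t\in\mathcal L_h(\tilde g_t)\cap\mathcal B$, and set $x_{t+1}=x_t+\gamma(y_t-x_t)$. This is (4) with $\mu=0$ and $\alpha=\gamma$.

**Remark:** Whenever the LMO at $g_t$ returns a point of $\mathcal B$, we may take $\tilde g_t=g_t$, which is the original algorithm. The original proof takes this event for granted. It always occurs if $\operatorname{dom}h\subset\mathcal B$, but can fail under Assumption 3 alone (Appendix E.3). With the projected $\tilde g_t$, one LMO call always succeeds, by (8). Theorem 2 covers either choice at each iteration.

**Theorem 2** (Convergence of 0-GCG). *Under Assumptions 1–3, for all positive integers $T,B,q$,*
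$$\mathbb E\,\mathcal W_h(x_\tau,\nabla F_\delta(x_\tau))\le\frac\Delta{\gamma T}+2\gamma R^2(L+2\Lambda)+2R\sigma.\tag{9}$$
*In particular, if $K\ge L+2\Lambda$ and $\gamma=\sqrt{\Delta/(2KR^2T)}\le1$, then*
$$\mathbb E\,\mathcal W_h(x_\tau,\nabla F_\delta(x_\tau))\le R\sqrt{\frac{8K\Delta}T}+\frac{2\sqrt5\,RG\sqrt d}{\sqrt B}.\tag{10}$$
*Hence, for $\epsilon\le\min\{RG,8KR^2\}$, the choices $T=\lceil32KR^2\Delta/\epsilon^2\rceil$ and $B=\lceil80dR^2G^2/\epsilon^2\rceil$ give a $(\delta,\epsilon)$-CGGSP at the following costs.*

- *Option G1 with $K=cG\sqrt d/\delta$ uses $\mathcal O(\Delta GR^2d^{1/2}\delta^{-1}\epsilon^{-2})$ LMO updates and $\mathcal O(\Delta G^3R^4d^{3/2}\delta^{-1}\epsilon^{-4})$ function evaluations.*
- *Option G2 with $K=G(2d+c\sqrt d)/\delta$ and $q=\lceil\sqrt B\rceil$ uses $\mathcal O(\Delta GR^2d\delta^{-1}\epsilon^{-2})$ LMO updates and $\mathcal O(\Delta G^2R^3d^{3/2}\delta^{-1}\epsilon^{-3})$ function evaluations.*

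**Comparison with Existing Results:** For Option G2, (10) is Theorem 5 of Chen et al. (2025), with the same stepsize and $2\sqrt5$ in place of $13$. For Option G1, (10) is the bound of their Theorem 4, with $2\sqrt5$ in place of $21$, at half of their stepsize. At their stepsize $\gamma=R^{-1}\sqrt{2\Delta/(cLT)}$, the first two terms of (9) sum to
$$\Big(1+\frac4c\Big)R\sqrt{\frac{cL\Delta}{2T}}\le R\sqrt{\frac{8cL\Delta}T}\qquad\text{for }c\ge\tfrac43.$$
The absolute constant $c$ may always be enlarged, so their Theorem 4 also follows with its own stepsize.

## 6 Conclusion

The four convergence theorems for 0-PGD and 0-GCG follow from the gap inequality (6) and the error bound (3). The algorithm enters through $(\mu,\alpha)$, and the choice between the two estimators enters through $\Lambda$. The argument needs neither the gradient mapping at a noisy gradient nor concentration of measure.

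## References

- A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov (2023). Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.
- G. Buzaglo, G. Kornowski (2026). Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.
- L. Chen, J. Xu, L. Luo (2023). Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. ICML.
- Z. Chen, P. Yu, H. Huang (2025). Zeroth-order methods for stochastic nonconvex nonsmooth composite optimization. arXiv:2510.04446.
- F. H. Clarke (1990). *Optimization and Nonsmooth Analysis*. SIAM.
- A. Cutkosky, H. Mehta, F. Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
- J. C. Duchi, P. L. Bartlett, M. J. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22.
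- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
- I. Fatkhullin, N. He (2024). Taming nonconvex stochastic mirror descent with general Bregman divergence. AISTATS.
- A. D. Flaxman, A. T. Kalai, H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. SODA.
- S. Ghadimi, G. Lan, H. Zhang (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.* 155.
- A. A. Goldstein (1977). Optimization of Lipschitz continuous functions. *Math. Program.* 13.
- H. Karimi, J. Nutini, M. Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD.
- G. Kornowski, O. Shamir (2024). An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR* 25.
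- M. Li, T. Tsuchiya, K. Yamanishi (2026). Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328.
- Z. Li, H. Bao, X. Zhang, P. Richtárik (2021). PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML.
- Z. Li, J. Li (2018). A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. NeurIPS.
- T. Lin, Z. Zheng, M. I. Jordan (2022). Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS.
- Z. Liu, C. Chen, L. Luo, B. K. H. Low (2024). Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. ICML.
- L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML.
- P. Patrinos, A. Bemporad (2013). Proximal Newton methods for convex composite optimization. IEEE CDC.
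- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- S. Pougkakiotis, D. Kalogerias (2025). Inexact zeroth-order nonsmooth and nonconvex stochastic composite optimization and applications. arXiv:2508.11519.
- S. J. Reddi, S. Sra, B. Póczos, A. Smola (2016). Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. NeurIPS.
- O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18.
- F. Yousefian, A. Nedić, U. V. Shanbhag (2012). On stochastic gradient and subgradient methods with adaptive steplength sequences. *Automatica* 48.

# Appendix

## A Related Works

**Zeroth-Order Nonconvex Nonsmooth Optimization:** For $h=0$, the two complexities in Table 1 are due to Lin et al. (2022) and Chen et al. (2023). Pougkakiotis and Kalogerias (2025) study a proximal method for (1) without variance reduction, through the Moreau envelope.

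Following Cutkosky et al. (2023) and Kornowski and Shamir (2024), Li et al. (2026) find a PGSP with $\mathcal O(d\delta^{-1}\epsilon^{-3})$ evaluations. Buzaglo and Kornowski (2026) obtain this order, up to logarithms, for both criteria in the constrained case. These counts are better than those in Table 1, and we do not reprove them. They concern algorithms based on online learning, and certify stationarity by an average of nearby gradients, so they do not yield (7) or (9). Their proofs combine a bound like item 3 of Lemma 1 with a regret bound, a conversion from a local gap to stationarity, and a transfer between Goldstein subdifferentials.

**Proximal and Conditional Gradient Analysis:** The route through the noisy gradient mapping is that of Ghadimi et al. (2016). For $\mu>0$, the quantity $\max Q_t$ is the gap of the forward–backward envelope (Patrinos and Bemporad, 2013). It also appears in Karimi et al. (2016) and, for stochastic methods, in Fatkhullin and He (2024). Reddi et al. (2016) and Li and Li (2018) compare a noisy proximal step with the exact one, and Chen et al. (2025) make the corresponding comparison for the LMO. For $h=0$, inequality (15) below is the summed descent lemma of Li et al. (2021). Our contribution is to make this comparison once, for all $\mu\ge0$, in a form that gives the whole of Table 1.

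**Gradient Estimation:** Lemmas 1 and 2 are known up to constants. The gradient formula appears in Flaxman et al. (2005), the smoothness bound in Yousefian et al. (2012) and Duchi et al. (2012), and the Goldstein inclusion in Lin et al. (2022). Shamir (2017) and Lin et al. (2022) bound the second moment by concentration, while Akhavan et al. (2023) use Poincaré inequalities. Our proof adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) to the two antipodal query points. The proof of Lemma 2 is the usual martingale argument (Nguyen et al., 2017; Fang et al., 2018).

## B Proofs of the Supporting Lemmas

### B.1 Proof of Lemma 1

**Proof of Item 1:** The first claim holds because $F$ is $G$-Lipschitz. By Rademacher's theorem and dominated convergence, $F_\delta$ is differentiable and
$$\nabla F_\delta(x)=\mathbb E\nabla F(x+\delta v)\overset{(a)}=\frac d\delta\,\mathbb E[F(x+\delta u)u]\overset{(b)}=\mathbb E\hat g(x;u,\xi),$$
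where (a) is the divergence theorem and (b) uses the symmetry $u\mapsto-u$. The second expression averages points of the compact convex set $\partial_\delta F(x)$, so it lies in that set.

**Proof of Item 2:** We have $\hat g(x;u,\xi)-\hat g(x';u,\xi)=su$ for a scalar $s$ with $|s|\le dL_\xi\|x-x'\|/\delta$. This gives the first claim. For any unit vector $a$, item 1 and Cauchy–Schwarz give
$$\langle\nabla F_\delta(x)-\nabla F_\delta(x'),a\rangle=\mathbb E[s\langle u,a\rangle]\le\sqrt{\frac{\mathbb Es^2}d}\le\frac{G\sqrt d}\delta\|x-x'\|.$$

**Proof of Item 3:** For $d=1$ we have $|\hat g|\le L_\xi$, so let $d\ge2$. Fix $\xi$ and put $\psi(z)=f_\xi(x+\delta z)/\delta$, which is $L_\xi$-Lipschitz. We claim that
$$\mathbb E_u[\psi(u)-\psi(-u)]^2\le\frac{\pi^2L_\xi^2}{d-1}.\tag{11}$$
We may assume that $\psi$ is smooth, since its mollifications are $L_\xi$-Lipschitz and converge uniformly.

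Let $u,w$ be the first two columns of a uniformly random orthogonal matrix. The curve $u_\theta=u\cos\theta+w\sin\theta$, $0\le\theta\le\pi$, joins $u$ to $-u$. Writing $u_\theta'$ for its velocity,
$$\mathbb E[\psi(u)-\psi(-u)]^2\overset{(a)}\le\pi\int_0^\pi\mathbb E\langle\nabla\psi(u_\theta),u_\theta'\rangle^2\,d\theta\overset{(b)}=\pi^2\,\mathbb E\langle\nabla\psi(u),w\rangle^2\overset{(c)}\le\frac{\pi^2L_\xi^2}{d-1}.$$
Here (a) is the fundamental theorem of calculus with Cauchy–Schwarz. Step (b) holds because $(u_\theta,u_\theta')$ arises by multiplying the matrix on the right by a fixed rotation, and so has the law of $(u,w)$. Step (c) holds because, given $u$, the vector $w$ is uniform on the unit sphere of the $(d-1)$-dimensional space $u^\perp$. This proves (11).

Finally, $\|\hat g\|^2=\frac{d^2}4[\psi(u)-\psi(-u)]^2$. Averaging (11) over $\xi$ gives $\mathbb E\|\hat g\|^2\le\frac{\pi^2d^2G^2}{4(d-1)}\le5dG^2$. ∎

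### B.2 Proof of Lemma 2

Each $g_t$ is a finite linear combination of terms $\hat g(x;u,\xi)$ with $(u,\xi)$ independent of $x$. So $e_t$ is square integrable by Lemma 1.

Condition on the past at the start of iteration $t$. If $q\mid t$, then $e_t$ is a centered average of $B$ i.i.d. terms, so $\mathbb E\|e_t\|^2\le\sigma^2$ by items 1 and 3 of Lemma 1. Otherwise $e_t-e_{t-1}$ is a centered average of $q$ i.i.d. differences, and item 2 gives
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac{d^2G^2}{q\delta^2}\,\mathbb E\|x_t-x_{t-1}\|^2.$$
Unroll this to the last multiple of $q$ and sum over $t$. Each displacement occurs at most $q-1$ times, which gives (3). ∎

### B.3 Proof of Lemma 3

If a $\mu$-strongly concave function $P$, with $\mu\ge0$, attains its maximum at $p$, then
$$P(z)\le P(p)-\frac\mu2\|z-p\|^2\quad\text{for all }z.\tag{12}$$
By (4), $y_t$ maximizes $Q_t(y)-\langle\tilde g_t-\nabla F_\delta(x_t),y\rangle$. So (12) and (5) give
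$$Q_t(z_t)\le Q_t(y_t)+\|e_t\|\,\|z_t-y_t\|-\frac\mu2\|z_t-y_t\|^2.\tag{13}$$

Let $\Phi=F_\delta+h$, which is finite at every iterate. Since $\nabla F_\delta$ is $L$-Lipschitz and $h$ is convex,
$$\Phi(x_{t+1})-\Phi(x_t)\le\alpha\big[\langle\nabla F_\delta(x_t),y_t-x_t\rangle+h(y_t)-h(x_t)\big]+\frac{\alpha^2L}2\|y_t-x_t\|^2.$$
Equivalently,
$$Q_t(y_t)\le\frac{\Phi(x_t)-\Phi(x_{t+1})}\alpha+\frac{\alpha L-\mu}2\|y_t-x_t\|^2.\tag{14}$$
Insert (14) into (13) and sum over $t$. Since $\Phi(x_0)-\Phi(x_T)\le D$ by item 1 of Lemma 1, we obtain (6). ∎

## C Proof of Theorem 1

Write $\mathcal G_t=\mathcal G_{\gamma h}(x_t,\nabla F_\delta(x_t))$. The maximizer of $Q_t$ is $z_t=x_t-\gamma\mathcal G_t$. Since $Q_t(x_t)=0$, (12) gives $Q_t(z_t)\ge\frac\gamma2\|\mathcal G_t\|^2$. Also $\|e_t\|r-\frac{r^2}{2\gamma}\le\frac\gamma2\|e_t\|^2$ for every $r$. Multiplying (6) by $2/\gamma$ therefore gives
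$$\sum_t\|\mathcal G_t\|^2+\frac{1-\gamma L}{\gamma^2}\sum_t\|x_{t+1}-x_t\|^2\le\frac{2D}\gamma+\sum_t\|e_t\|^2.\tag{15}$$
The stepsize condition implies $1-\gamma L\ge\gamma\Lambda\ge\gamma^2\Lambda^2$. The right side of (15) has finite mean, so both terms on the left do as well. Take expectations and apply (3). The displacement term on the left absorbs that of (3), and division by $T$ gives (7).

The stated $T$ and $B$ make the right side of (7) at most $\epsilon^2$, and both listed stepsizes are admissible because $c\ge1$. Option G1 uses $2BT$ evaluations. For Option G2, $\Delta\ge2\delta G$ implies $T\ge B$, so the number of evaluations is at most
$$2B\lceil T/q\rceil+4qT\le8qT.\tag{16}$$
Substituting $T$, $B$ and $q$ gives the costs. ∎

## D Proof of Theorem 2

By (8), choose $z_t\in\mathcal L_h(\nabla F_\delta(x_t))\subset\mathcal B$. Then $Q_t(z_t)=\mathcal W_h(x_t,\nabla F_\delta(x_t))$. Each $x_t$ is a convex combination of $x_0,y_0,\dots,y_{t-1}$ and so lies in $\mathcal B$. Both distances in (6) are thus at most $2R$, and
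$$\mathbb E\,\mathcal W_h(x_\tau,\nabla F_\delta(x_\tau))\le\frac\Delta{\gamma T}+2\gamma R^2L+2R\,\mathbb E\|e_\tau\|.$$
Since $\|x_{t+1}-x_t\|\le2\gamma R$, (3) gives
$$\mathbb E\|e_\tau\|\le\sqrt{\sigma^2+4\gamma^2R^2\Lambda^2}\le\sigma+2\gamma R\Lambda.$$
This proves (9), and substituting $\gamma$ proves (10).

The stated $T$ and $B$ give $\gamma\le\epsilon/(8KR^2)\le1$ and make each term on the right of (10) at most $\epsilon/2$. Option G1 uses $2BT$ evaluations. For Option G2 we again have $T\ge B$, so (16) applies. Substitution gives the costs. ∎

## E Corrections to the Original Statements

The proofs above do not use this appendix.

**E.1 The smoothed function.** Chen et al. (2025) define $F_\delta$ as an average over the sphere, but the properties they cite from Lin et al. (2022) concern the ball. On $\mathbb R$, the sphere average of $|x|$ is $\max\{|x|,\delta\}$, which is not differentiable.

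**E.2 The display in their Theorem 3.** That display repeats the rate of their Theorem 2, whereas the proof and the stated complexities use the rate compared in Section 4. The repeated rate is false at the stepsize $\gamma=\delta/(2G(d+c\sqrt d))$.

To see this, take a unit vector $a$, and let $f_\xi(x)=|\langle a,x\rangle|$, $h=0$, $G=\delta=1$, $x_0=3a$ and $T=\lceil1/\gamma\rceil\ge2d$. Then $\Delta=5$. On $\{x:\langle a,x\rangle>1\}$, the estimator $\hat g$ does not depend on $x$, and $\nabla F_\delta=a$. So for $t<T$, the iterate $x_t$ converges in probability to $(3-t\gamma)a$ as $B\to\infty$, and the expected gradient norm tends to $1$. The printed bound tends to at most $(5c/\sqrt d)^{1/2}$, which is below $1$ for $d>25c^2$.

**E.3 The LMO at a noisy gradient.** The original proof applies (8) to $g_t$, although $\|g_t\|$ can exceed $G$. Take $d=1$, $f_\xi(x)=\xi x$ with $\xi\sim N(0,1)$, and $h(x)=2|x|$. Assumptions 1–3 hold with $G=1$ and $x^{(h)}=0$. However, $g_0\sim N(0,1/B)$, and $\mathcal L_h(g_0)$ is empty when $|g_0|>2$, an event of positive probability. A safeguard such as the projection in Algorithm 2 is therefore needed for 0-GCG to be defined under these assumptions.
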